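# Sensor Requirements for Failure Detection and Isolation in Randomly Oriented Geometric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Link failures in integrator networks can be detected and isolated from the orders of the output derivatives that jump. Experiments have suggested that detection takes more sensors in directed networks than in undirected ones. We ask what happens when the links of a large random geometric network are given random directions. Consider a Poisson network on the $d$-dimensional torus with $n$ expected nodes and mean degree of order $\lambda$, where $\lambda$ is at least a sufficiently large power of $\log n$. With no limit on the derivative order, we show that the least number of sensors, for detection as well as for isolation, is $\min\{\lambda^{2/(d+1)},n/\lambda\}$ up to polylogarithmic factors, provided that $d\ge3$, or $d=2$ and $\lambda\ge n^{3/11}$. The directed metric dimension obeys the same law. For sparser planar networks our bounds do not match. At every degree $n^\alpha$ with $0<\alpha<1$, random orientation saves a power of $n$ over bidirectional links. For $d\ge3$ and large polylogarithmic degree, it lowers the number of sensors from $n/\mathrm{polylog}\,n$ to $\mathrm{polylog}\,n$.

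## I. Introduction

Agents that are deployed in space usually communicate with the agents nearby, and the loss of one link can alter the behavior of the whole group. Since only some agents can be monitored, it matters how the number of sensors needed for failure detection and isolation (FDI) grows with the network.

Rahimian and Preciado [1], [2] relate a link failure to jumps in the derivatives of the observed outputs, whose orders are given by distances in the graph. Other conditions for detecting and identifying failures appear in [3], [4]. In [1], a geometric network with 50 nodes is monitored by 9 sensors when its links are bidirectional, and by 17 once they are oriented at random. Together with Erdős–Rényi experiments, this suggested that directions make detection harder.

The placement problems of [1] are close to metric dimension. Detection with bidirectional links is the local metric dimension problem of [5], and a directed metric dimension was introduced in [6]. Metric dimension has been estimated for Erdős–Rényi graphs [7], [8] and for random tournaments [9], where it is logarithmic. The work closest to ours is that of Lichev, Mitsche and Prałat [10]. They show that the localization number of an undirected planar geometric graph is $\lambda^{2/3}$ up to polylogarithmic factors, and they bound its metric dimension. We know of no corresponding result for oriented geometric graphs.

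In this paper we determine the detection and isolation numbers of randomly oriented geometric networks up to polylogarithmic factors, as functions of the size, the degree and the available derivative order. We assume a large polylogarithmic lower bound on the degree, and in the plane we need a further restriction. The result reverses, for large geometric networks, the comparison suggested by the experiments.

Several tools are borrowed. The lower bound adapts the counting of doubly occupied cells by Har-Peled and Jones [11], and random selection of sensors is used in [7], [10]. Lemma 1 is an oriented form of the distance estimates in [12], [13]. Lemma 2 uses Kesten's martingale method [14], and Lemma 3(a) uses the dyadic control of geodesics found in [15]. The main new step is to show that every link, however short, lies on shortest paths to many distant nodes.

Section II fixes the model, and Section III states the main result. Section IV develops the sensor placement, Section V compares directed with undirected networks, and Section VI concludes. The proofs are collected in the Appendix.

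## II. Preliminaries

Fix $d\ge2$. The nodes form a Poisson process of intensity $\lambda$ on the flat torus of side $L\ge10$, and $n=\lambda L^d$. Two nodes within distance $1$ are joined by one link, whose direction is decided by an independent fair coin. We write $x\to y$ for a link and $\operatorname{dist}(x,y)$ for the length of a shortest directed path from $x$ to $y$.

Geometric distances to a point and to a set are $|y-x|$ and $|y-F|$. The unit vector from $x$ to $y$ is $\mathbf u(x,y)$. Closed balls are $B(y,r)$, and $B(y)=B(y,1)$. For a node $p$, put
$$F_k(p)=\{x:\operatorname{dist}(x,p)\le k\},\qquad U_k(p)=\bigcup_{x\in F_{k-1}(p)}B(x).$$

Let $z\ge2$ be the highest derivative order available. The following definition restates the relations of [1, Definition 1].

**Definition 1.** The *signature* of a link $\tau\to\nu$ at a node $p$ is $k$ if $\operatorname{dist}(\tau,p)=k\le z$ and $\operatorname{dist}(\nu,p)=k-1$. Otherwise it is $0$. A sensor set *detects* if every link has a nonzero signature at some sensor. It *isolates* if, in addition, distinct links have distinct signature vectors. The least sizes of such sets are $N_D$ and $N_I$.

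Under the nondegeneracy assumptions of [1], a signature $k\ge1$ means that the failure first appears in the $k$-th derivative of the output of $p$. The companion paper [2] also records jumps caused by links that are not on shortest paths. The order is then $\operatorname{dist}(\nu,p)+1$, which can identify only the head $\nu$. To cover this convention, we say that a sensor set *resolves* if the vectors $(\min\{\operatorname{dist}(x,p),z\})_p$ are distinct for distinct nodes $x$. Its least size is $N_R$, which for unrestricted $z$ is the directed metric dimension.

Constants $c,C>0$ depend only on $d$, and $n\to\infty$. A quantity is *negligible* if it is smaller than every fixed negative power of $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Union bounds over tuples of nodes are taken through the Mecke formula [16], which computes an expected sum over tuples by adding the tuple to the process and integrating over its position. We use the scales
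$$w=\Big(\frac{\log^2n}{\lambda}\Big)^{2/(d+1)},\qquad \sigma=w\log^2n,\qquad \theta=\sqrt\sigma,\qquad \eta=\frac{w}{\log^{d+2}n}.$$
Thus $\lambda w^{(d+1)/2}=\log^2n$ and $\lambda\eta\theta^{d-1}=1/\log n$.

**Assumption 1.** Throughout, $\lambda\ge\log^Kn$ for a sufficiently large constant $K=K(d)$.

## III. Failures in Randomly Oriented Networks

**Theorem 1.** *Let Assumption 1 hold, and put*
$$\zeta=\min\{z,L\},\qquad N^\star=\frac{n/\lambda}{1+\zeta^d\lambda^{-2/(d+1)}}.$$
*The following hold w.o.p. for each $N\in\{N_D,N_I,N_R\}$.*

1. *$N\ge cN^\star/\log^2n$.*
2. *If $d\ge3$, or if $d=2$ and $\zeta\le\lambda^{4/3}$, then $N\le N^\star\log^Cn$.*
3. *If $d=2$ and $\zeta>\lambda^{4/3}$, then $N\le(n/\lambda^3)\log^Cn$.*

*Proof:* Appendices G and H.

In the range of part 2, isolation therefore costs only a polylogarithmic factor more than detection. Derivatives beyond the second bring essentially no saving until the order reaches $\lambda^{2/(d(d+1))}$. From there the number of sensors falls like $z^{-d}$, until $z$ reaches $L$ or leaves that range.

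### A. Bidirectional Link Failures

Let $N_B$ be the detection number of the same network with all links bidirectional. By [1], the two ends of every link must then have different distances to some sensor. The next bound serves only as a benchmark, and we make no claim that it is sharp. Its second term counts nodes with equal neighborhoods, an obstruction familiar from [17].

**Proposition 1.** *Under Assumption 1, for every $z$, w.o.p.*
$$N_B\ge c\max\Big\{\Big(\frac{L^{d-1}\lambda^2}{\log^2n}\Big)^{1/(d+1)},\ \frac n{\lambda^{d-1}}\Big\}.$$

*Proof:* Appendix I.

The intuition for the difference is as follows. Two nodes with equal neighborhoods in the undirected network look alike from everywhere else. After orientation they still look alike from a typical distant sensor $p$, since each has many neighbors that are one hop closer to $p$. Occasionally, however, the two nodes lie so near the boundary of $U_k(p)$ that they have just one neighbor in $F_{k-1}(p)$. Two coins then decide whether their distances to $p$ differ. This happens for about a fraction $\lambda^{-2/(d+1)}$ of the sensors, and the difficulty is to prove it for all links at once.

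## IV. Sensor Placement for Randomly Oriented Links

For Lemmas 2–5 we place the network in $\mathbb R^d$, keeping $\lambda$ and $n$ as parameters. Statements about all nodes or points then refer to those in $B(0,n^2)$, and all hop counts are at most $n$. A *configuration* is a set of nodes together with the directions of their links.

**Lemma 1.** *On the torus or in $\mathbb R^d$, and also with one node added, the following hold w.o.p. Every ball of radius $1/5$ contains a node. For all nodes $p,x$ and all points $y$,*
$$|y-F_m(p)|\le\max\{1,\ |y-p|-m(1-6w)\}\quad\text{for } m\ge0,\tag{1}$$
$$\operatorname{dist}(x,p)\le m\quad\text{if } m\ge2\text{ and }|x-p|\le m(1-4w).\tag{2}$$

*Proof:* Appendix A.

We call such configurations *dense*. The error in Lemma 1 is linear in $m$, and the next lemma reduces it to order $\sqrt m$.

**Lemma 2.** *There are deterministic radii $r_m\in[m(1-6w),m]$, with $r_m+r_j\le r_{m+j}+2\sigma\sqrt{m+j}$, such that w.o.p., for every node $p$ and every $m\ge1$,*
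$$B(p,r_m-\sigma\sqrt m)\subseteq U_m(p)\subseteq B(p,r_m).\tag{3}$$

*Proof:* Appendix B.

A dense configuration that satisfies (3) is called *regular*. The $k$-th *front* of $p$ is
$$Z_k(p)=\{y\in U_k(p)\setminus\{p\}:\ y-\eta\,\mathbf u(y,p)\notin U_k(p)\}.$$
We fix a range $R$ that is *admissible*, meaning that
$$\eta^{-1/d}\le R\le L/100,\qquad\text{and}\qquad R\le\sigma^{-2}\log^{-112}n\ \text{ if } d=2.$$
In particular $R\to\infty$ and $R\le\sqrt n$.

**Lemma 3.** *In a regular configuration, the following hold for every node $p\in B(0,n)$.*

*(a) Let $y\in U_k(p)$ be within distance $\sigma$ of the complement of $U_k(p)$, and let $x_1\in F_{k-1}(p)\cap B(y)$. Then $\operatorname{dist}(x_1,p)=k-1$, and every shortest path $x_1,\dots,x_k=p$ satisfies*
$$r_m-2\sigma\sqrt m\le|y-x_m|\le r_m,\qquad |\mathbf u(y,x_m)-\mathbf u(y,p)|\le C\theta m^{-1/4}.$$
*In particular, $|x_m-y-m\,\mathbf u(y,p)|\le C\theta m$.*

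*(b) If $y\in U_k(p)$ and $\mathbf u(y,y')\cdot\mathbf u(v,p)\ge\sqrt\theta$ for all $v\in[y,y']$, then $y'\in U_k(p)$.*

*(c) A ray from $p$, parametrized by length, meets $U_k(p)$ in an interval $[0,t_k]$ and $Z_k(p)$ in $(t_k-\eta,t_k]$. Here $t_1=1$ and $0.9\le t_{k+1}-t_k\le1.1$.*

*(d) Let $R/2\le|a-p|\le3R$ and $\rho\le R/4$. If $y\in Z_k(p)$ and $y'\in Z_{k+j}(p)$ lie in $B(a,\rho)$, with $j\ge0$ and $s=|y-y'|$, then*
$$(y'-y)\cdot\mathbf u(a,p)+0.9j\le C\big(\sigma+(\sigma s)^{2/3}+s\rho/R\big).\tag{4}$$

*Proof:* Appendix C.

**Definition 2.** A node $p$ *grazes* a point $a$ at level $k\le3R$ through $x$ if $a\in Z_k(p)$ and $F_{k-1}(p)\cap B(a)=\{x\}$.

For $a\in B(0,R)$, a unit vector $e$ and a large constant $C_0$, define the sector and the cone
$$\mathcal S(a,e)=\{p:R\le|p-a|\le2R,\ |\mathbf u(a,p)-e|\le\theta\},$$
$$\mathcal K(a,e)=\{x\ne a:|\mathbf u(a,x)-e|\le C_0\theta\}.$$

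**Lemma 4.** *Suppose that two regular configurations agree on $\mathcal K(a,e)$. If a node of $\mathcal S(a,e)$ grazes $a$ in one of them, then it does so in the other, at the same level and through the same node. That node lies in $\mathcal K(a,e)$.*

*Proof:* Appendix D.

**Lemma 5.** *Let $X$ count the nodes of $\mathcal S(a,e)$ that graze $a$, and put $\Lambda=\lambda R^d$. Then*
$$\mathbb EX\ge c\,\eta\Lambda\theta^{d-1},\qquad \mathbb EX^2\le\frac{C\eta\Lambda}{\log^2n}\,\mathbb EX.$$

*Proof:* Appendix E.

By Lemma 4, disjoint cones give independent trials, and Lemma 5 shows that there are enough of them. To state the outcome, fix a small constant $\gamma\le1/200$ and a finite $\gamma$-net $\mathcal N=-\mathcal N$ of the unit sphere. For a set $Q$ of at most four points, call $e\in\mathcal N$ *transversal* if
$$2\gamma\le|e\cdot\mathbf u(b,b')|\le1-2\gamma\quad\text{for all distinct } b,b'\in Q.$$
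The unit vectors that violate this condition with $3\gamma$ in place of $2\gamma$ have measure $O(\sqrt\gamma)$. We may therefore choose $\gamma$ so that, for every $Q$, each unit vector is within $1/100$ of a transversal vector.

**Proposition 2.** *Let $R$ be admissible. On the torus, w.o.p., the following holds for every set $Q$ of at most four nodes with diameter at most $\gamma^2R$, every $a\in Q$ and every transversal $e$. There are at least $c\eta\lambda R^d$ nodes $p$ with $R\le|p-a|\le2R$ and $|\mathbf u(a,p)-e|\le\gamma$ for which, for some $k\le3R$,*
$$\{b\in Q:\operatorname{dist}(b,p)\le k\}=\{b\in Q:(b-a)\cdot e\ge0\}.\tag{5}$$

*Proof:* Appendix F.

Thus many sensors cut $Q$ exactly as a prescribed hyperplane does, however close together its nodes are. As a result, the upper bounds of Theorem 1 are attained by a placement that never inspects the links.

> **Routine 1: Sensor placement**
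> 1. Set $R\Leftarrow\zeta/100$.
> 2. If $d=2$, set $R\Leftarrow\min\{R,\ \sigma^{-2}\log^{-112}n\}$.
> 3. Select each node independently with probability $q=\dfrac{\log^2n}{\lambda\max\{1,\eta R^d\}}$.

## V. Large Networks: Directed versus Undirected

**Corollary 1.** *Let $z\ge L$, which includes the case of unrestricted derivative order. The following hold w.o.p.*

1. *Let $\lambda=n^\alpha$ with $\alpha\in(0,1)$ fixed, and with $\alpha\ge3/11$ if $d=2$. Then $N_D$, $N_I$ and $N_R$ are all $n^{\min\{2\alpha/(d+1),\,1-\alpha\}+o(1)}$.*
2. *For every $d\ge2$ and $\lambda=n^\alpha$ with $\alpha\in(0,1)$ fixed, $N_B\ge n^{c'}N_I$ for some $c'=c'(d,\alpha)>0$.*
3. *If $d\ge3$ and $\lambda=\log^An$ with $A\ge K$ fixed, then $N_I\le\mathrm{polylog}\,n$ and $N_B\ge n/\mathrm{polylog}\,n$.*

*Proof:* Here $N^\star\asymp\min\{\lambda^{2/(d+1)},n/\lambda\}$, and for $d=2$ the condition $L\le\lambda^{4/3}$ reads $\lambda\ge n^{3/11}$. Theorem 1 and Proposition 1 give parts 1 and 3. Up to polylogarithmic factors, they also give $N_B/N_I\ge L^{(d-1)/(d+1)}$ in the range of part 1, and $N_B/N_I\ge\lambda^2$ in the remaining planar range. ∎

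The exponent in part 1 rises and then falls. Its maximum $2/(d+3)$ is reached at $\alpha=(d+1)/(d+3)$. In the plane this means $n^{2/5+o(1)}$ sensors at degree $n^{3/5}$. Parts 2 and 3 say that isolating every failure in the oriented network is much cheaper than merely detecting failures in the undirected one. These statements are asymptotic and do not conflict with the finite experiments of [1].

## VI. Conclusions

Under Assumption 1, we found the number of sensors for FDI in randomly oriented geometric networks up to polylogarithmic factors, for $d\ge3$ and for $d=2$ with $\min\{z,L\}\le\lambda^{4/3}$. The remaining planar range is open. Our second moment estimate is insufficient there because of the exponent $1/2$ in Lemma 2. Smaller exponents are known for certain fixed, rotationally invariant models of first-passage percolation [18], [19]. A version for oriented hop distance with an error proportional to $w$ would be a natural way to attack this range.

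## Appendix: Proofs of the Main Results

We use the following *exploration property*. Add a node $p$ at a fixed location. Given $F_0(p),\dots,F_j(p)$, the remaining nodes form a Poisson process of intensity at most $\lambda$, and $F_{j+1}(p)\setminus F_j(p)$ is an independent thinning of it. This follows by induction from Poisson thinning, because each layer is found by inspecting the previously unseen coins between the last layer and the remaining nodes. The same property holds in the undirected network.

### A. Lemma 1

A *plate* is a cylinder of height $w$ and radius $\sqrt w$. Every plate contains a member of a fixed family of $n^C$ sets, each of volume at least $c\log^2n/\lambda$. A union bound shows that w.o.p.:

- every plate contains a node;
- every plate inside $B(p)$ contains a node $v$ with $v\to p$;
- for $x\ne p$, every plate inside $B(x)\cap B(p)$ contains a node $v$ with $x\to v\to p$.

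The first property gives the claim about balls. Next, cut a segment that starts at $p$ and has length at most $m(1-4w)$ into $m$ equal pieces. Center a plate at the far end of each piece, with its axis along the segment. Points of consecutive plates are within distance $1$, since $(1-3w)^2+4w\le1$. By the second property, the $i$-th plate contains a node of $F_i(p)$. Using the third property at plate $m-1$ gives (2).

For (1) with $m\ge1$, direct the segment towards $y$ and put $t=(|y-p|-m(1-4w))_+$. The node in the last plate is within $\sqrt{(t+w)^2+w}\le\max\{1,t+2w\}$ of $y$. The case $m=0$ is trivial. ∎

### B. Lemma 2

It suffices to treat an added node $p=0$. Let $m$ exceed a large constant, let $m/2\le|y|\le1.005m$, and put $e=y/|y|$ and $G(y)=\max\{1,|y-F_m|\}$. We first prove that w.o.p.
$$|G(y)-\mathbb EG(y)|\le\tfrac12w\sqrt m\log n.\tag{6}$$

*Step 1: optimal paths advance.* In a dense configuration, take the node of $F_m$ nearest to $y$. List a shortest path from it to $0$ backwards, as $0=x_0,\dots,x_k$. By (1), $|x_k-y|\le m/100$, so $|\mathbf u(0,x_k)-e|\le0.04$. By (2), a subpath of $l$ hops has a chord of length at least $l(1-4w)-2$.

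Suppose such a subpath lies inside one of at most $2l$ hops, and let $\phi$ be the angle between their chords. Projecting the longer subpath onto its chord gives $1-\cos\phi\le8w+2/l$. Doubling repeatedly, we find that the chord of any subpath of $l$ hops makes an angle at most $C(l^{-1/2}+\sqrt w\log n)$ with $x_k$. Hence, for a large constant $J$,
$$(x_{j'}-x_j)\cdot e\ge(j'-j)/2\quad\text{whenever } j'-j\ge J.\tag{7}$$

*Step 2: changing a slab.* Put $H_t=\{x:x\cdot e\le t\}$ and $h=16(J+1)w$. For $i\ge0$, call a configuration $\omega'$ an *$i$-shift* of $\omega$ if two conditions hold. First, they agree on $H_{i-1}$; for $i=0$ we ask only that both contain the node $0$. Second, the part of $\omega'$ outside $H_i$ is the translate by $-he$ of the part of $\omega$ outside $H_{i+h}$. We claim that if both are dense, then
$$G_{\omega'}(y)\le G_\omega(y)+Cw.\tag{8}$$

Take the path of Step 1 in $\omega$. Let $a$ be the largest index with $x_0,\dots,x_a\in H_{i-1}$, and let $a=0$ if $i=0$. This initial part survives in $\omega'$. If $k\le a+J$, then $|y-x_a|\le G_\omega(y)+k-a$. Applying (1) in $\omega'$ at $x_a$, with $k-a$ hops, gives (8).

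Otherwise put $b=a+J+1\le k$. Since $x_{a+1}\cdot e\ge i-1$, (7) places $x_b,\dots,x_k$ outside $H_{i+h}$. Their translates therefore form a path in $\omega'$. Also by (7),
$$|x_b-he-x_a|\le J+1-h/4=(J+1)(1-4w).$$
So (2) joins the two parts in at most $b-a$ hops. Thus $x_k-he\in F_m$ in $\omega'$, and (8) follows.

*Step 3: concentration.* Let $\mathcal F_{-1}$ be trivial, and for $0\le i\le m$ let $\mathcal F_i$ record the configuration in $H_i$. Put
$$M_i=\mathbb E[G(y)\mid\mathcal F_i],\qquad \pi_i=\mathbb P(\text{not dense}\mid\mathcal F_i).$$
Then $M_m=G(y)\le2n$. Given either $\mathcal F_{i-1}$ or $\mathcal F_i$, the part outside $H_i$ has its unconditional law. The two conditional laws can thus be coupled so that whichever one we choose is an $i$-shift of the other. By (8),
$$|M_i-M_{i-1}|\le Cw+2n(\pi_i+\pi_{i-1}).$$
By Markov's inequality, w.o.p. all $\pi_i\le w/n$, and then all increments are at most $C'w$ in absolute value. Truncate the increments at $C'w$ and recenter them conditionally. This changes their sum by a negligible amount in $L^1$, so Azuma's inequality gives (6).

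*Step 4: the radii.* For $T$ below a large constant take $r_T=T$; then (1) gives (3). Otherwise put
$$\Delta=w\sqrt T\log n,\qquad j=\lceil4\Delta\rceil,\qquad m=T-1-j.$$
By isotropy, $\mathbb EG(y)=g(|y|)$ for a continuous function $g$. On dense configurations $G=1$ throughout $B(0,m/2)$, while always $G(y)\ge|y|-m$. The first $s_0$ with $g(s_0)=1+2\Delta$ therefore lies in $[m/2,1.005m]$.

The function $G$ is $1$-Lipschitz. Applying (6) on a fine net shows that w.o.p. $G\le1+3\Delta$ on $B(0,s_0)$ and $G>1$ on its boundary. Since hops have length at most $1$, the second fact forces $F_m\subseteq B(0,s_0-1)$. Hence $U_T\subseteq B(0,s_0+j)$.

Conversely, if $|y|\le s_0+j(1-6w)-3\Delta$, then $|y-F_m|\le1+j(1-6w)$, and (1) gives $y\in U_T$. Since $6wj+3\Delta\le\sigma\sqrt T$, the choice $r_T=\min\{T,s_0+j\}$ proves (3).

The inequalities between the radii can be checked in any one regular configuration. There (1) gives $r_m\ge m(1-6w)$. By (3), some $x\in F_{m-1}$ has $|x|\ge r_m-\sigma\sqrt m-1$. By (1), some $x'\in F_1(x)$ has $|x'|\ge|x|+1-6w$. Since $U_j(x')\subseteq U_{m+j}(0)$,
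$$r_{m+j}\ge r_m+r_j-6w-\sigma(\sqrt m+\sqrt j)\ge r_m+r_j-2\sigma\sqrt{m+j}.\qquad∎$$

### C. Lemma 3

We omit $p$ from $F_k$ and $U_k$. Applying (1) with one hop at each node of $F_{k-1}$ gives
$$U_k+B(0,0.9)\subseteq U_{k+1}.\tag{9}$$

(a) By (9), $y\notin U_{k-1}$, so $\operatorname{dist}(x_1,p)=k-1$. We have $y\in U_m(x_m)\subseteq U_k$, and (3) gives the bounds on $|y-x_m|$. For $m<m'\le\min\{2m,k\}$, (3) also gives $|x_m-x_{m'}|\le r_{m'-m}$. Projection onto $\mathbf u(y,x_{m'})$ yields
$$\tfrac12|y-x_m|\,|\mathbf u(y,x_m)-\mathbf u(y,x_{m'})|^2\le|y-x_m|+|x_m-x_{m'}|-|y-x_{m'}|\le4\sigma\sqrt{m'}.$$
The two directions thus differ by at most $C\theta m^{-1/4}$. Sum this along $m,2m,4m,\dots,k$.

(b) Otherwise let $v$ be the last point of $[y,y']$ in the closed set $U_k$. By (a), $v\in B(x_1)$ for some $x_1\in F_{k-1}$ with $(x_1-v)\cdot\mathbf u(y,y')\ge\sqrt\theta-C\theta>0$. Points just beyond $v$ then lie in $B(x_1)\subseteq U_k$, a contradiction.

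(c) By (b), $U_k$ is star-shaped about $p$, and (9) gives the lower bound on the increments. At the point $y$ with parameter $t_{k+1}$, part (a) provides $x_2\in F_{k-1}$ within $C\theta$ of $y+2\mathbf u(y,p)$. Hence $y+1.1\,\mathbf u(y,p)\in U_k$.

(d) Take the path of (a) for $y$, and note that $k\ge|y-p|\ge R/4$. By (3) and (9), $U_{k+j}$ contains $B(x_m,r_m-\sigma\sqrt m+0.9j)$. Since $y'$ is within $\eta$ of the complement of $U_{k+j}$,
$$|y-x_m|-2\sigma\sqrt m+0.9j\le|y'-x_m|\le|y-x_m|-(y'-y)\cdot\mathbf u(y,x_m)+\frac{s^2}{2|y-x_m|}.$$
Moreover $|\mathbf u(y,x_m)-\mathbf u(a,p)|\le C(\theta m^{-1/4}+\rho/R)$, and $s\theta m^{-1/4}\le\sigma\sqrt m+s^2/m$. The left side of (4) is therefore at most $C(\sigma\sqrt m+s^2/m+s\rho/R)$. Take $m=\min\{1+\lfloor(s^2/\sigma)^{2/3}\rfloor,\lfloor R/4\rfloor\}$ and use $s\le2\rho$. ∎

### D. Lemma 4

Suppose that $p$ grazes $a$ at level $k$ in the first configuration. On the ray from $p$ through $a$, let $t_j$ and $t'_j$ be the parameters of Lemma 3(c) in the two configurations. With $t=|a-p|$, we have $t\le t_k<t+\eta$.

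Suppose that $|t_j-t|\le0.6$. The path of Lemma 3(a) for the point with parameter $t_j$ satisfies
$$x_m=a+(m+t-t_j)\,\mathbf u(a,p)+O(\theta m),\qquad m+t-t_j\ge0.4m.$$
For large $C_0$ it lies in the cone, so it is present in both configurations. Thus $t'_j\ge t_j$. The same implication holds with the configurations interchanged.

In particular $t'_k\ge t_k$. If $t'_k>t+0.6$, then by Lemma 3(c) some $j<k$ has $t-0.5<t'_j\le t+0.6$. This gives $t_k\ge t_j+0.9\ge t'_j+0.9>t+0.4$, which is false. Hence $t'_k\le t+0.6$, and so $t'_k=t_k$.

Therefore $a\in Z_k(p)$ in both configurations. By Lemma 3(a), every node of $F_{k-1}(p)\cap B(a)$ in either configuration has a shortest path to $p$ lying entirely in the cone. This set is thus the same in both. ∎

### E. Lemma 5

All counts below are bounded by a polynomial in $n$ and in the number of nodes of $B(0,n)$. By the Cauchy–Schwarz inequality, irregular configurations contribute negligibly to their expectations. Write $Z(p)=\bigcup_{k\le3R}Z_k(p)$.

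*First moment.* Let $X'$ count the nodes $p\in\mathcal S(a,e)$ with $a\in Z(p)$. Isotropy and stationarity give
$$\mathbb EX'\ge c\theta^{d-1}\,\mathbb E\sum_{p\in[0,1]^d}\operatorname{vol}\{y\in Z(p):R\le|y-p|\le2R\}\ge c\theta^{d-1}\lambda\eta R^d.$$
The last step uses Lemma 3(c): on each ray the indicated set contains at least $R/2$ disjoint intervals of length $\eta$.

Now add a node $p\in\mathcal S(a,e)$, and put
$$\mathbf u=\mathbf u(a,p),\qquad B^-=B(a-\eta\mathbf u),\qquad D=(B(a)\setminus B^-)\cap B(a+\mathbf u,C\theta).$$
Lines parallel to $\mathbf u$ meet $D$ in length at most $\eta$, so $\lambda\operatorname{vol}D\le C\lambda\eta\theta^{d-1}=o(1)$.

Let $E_k$ be the event that $F_{k-2}(p)$ misses $B(a)\cup B^-$, and that the next layer misses $B^-$ but meets $D$. By the exploration property, the numbers of nodes of that layer in $B^-$ and in $D$ are conditionally independent Poisson variables, the second with mean $o(1)$. Given $E_k$, the layer therefore has exactly one node in $D$ with probability at least $1/2$.

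On regular configurations, Lemma 3(a) shows that $E_k$ is equivalent to $a\in Z_k(p)$, and that $F_{k-1}(p)\cap B(a)\subseteq D$ in this case. Summing over $k$ and integrating over $p$ gives $\mathbb EX\ge\mathbb EX'/3$.

*Second moment: setup.* Put $\beta=\min\{1,\sigma\sqrt R\}$ and
$$\delta_0=\begin{cases}\sigma\beta^{-3/4},&d=2,\\ \sigma^{3/4},&d=3\text{ and }R>1/\sigma,\\ 3\theta,&\text{otherwise.}\end{cases}$$
Always $\delta_0\ge\sigma$. If $\delta_0\le2\theta$, then $\delta_0R\to\infty$. This is clear for $d=3$, and for $d=2$ we have $\beta\ge c\sigma^{2/3}$ and $\delta_0R=\beta^{5/4}/\sigma\ge c\sigma^{-1/6}$. We classify pairs $p,p'$ of grazing nodes by their *separation* $|\mathbf u(a,p)-\mathbf u(a,p')|$, which is at most $2\theta$.

*Separation at most $\delta_0$.* By Lemma 3(a), $|p'-a|$ lies in the deterministic set
$$[R,2R]\cap\bigcup_{k\le3R}[r_k-2\sigma\sqrt k,\ r_k],$$
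which has measure at most $CR\beta$. By a net and Chernoff's bound, w.o.p. at most $C\Lambda\beta\delta_0^{d-1}$ nodes have such a distance and a direction within $\delta_0$ of any one direction. Here we use $\Lambda\beta\delta_0^{d-1}\ge\lambda\sigma\theta^{d-1}\ge\log^2n$. These pairs, including those with $p=p'$, contribute at most $C\Lambda\beta\delta_0^{d-1}\mathbb EX$.

*Separation in $[\delta,2\delta]$, where $\delta=2^i\delta_0\le2\theta$.* Put $\rho=\min\{1/\delta,c_1\delta R\}\ge1$ for a small constant $c_1$. We bound the expected number of such pairs with $a\in Z(p)\cap Z(p')$. By stationarity, we may average this expectation over apexes $y\in B(a,\rho)$.

A pair counted at $y$ has, as seen from $a$, distances in $[R/2,3R]$, directions $\mathbf u,\mathbf u'$ within $2\theta$ of $e$, and $|\mathbf u-\mathbf u'|\in[\delta/2,4\delta]$. The expected number of pairs of nodes in this position is at most $C\Lambda^2(\theta\delta)^{d-1}$. We claim that in a regular configuration each such pair satisfies
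$$\operatorname{vol}\big(B(a,\rho)\cap Z(p)\cap Z(p')\big)\le C\rho^{d-1}\sigma^3/\delta^3.\tag{10}$$

The right side of (4) is bounded on this ball, since $\sigma\rho\le1$ and $\rho^2\le R$. So at most $C\rho$ fronts $Z_k(p)$ meet the ball. Two points of the ball on one such front have $|(y'-y)\cdot\mathbf u|\le C$. They also have $|(y'-y)\cdot\mathbf u'|\le C$, because $\delta\rho\le1$. By (4) for $p'$, this front meets at most $C$ fronts of $p'$ inside the ball. Thus at most $C\rho$ pairs of levels $(k,k')$ occur.

Fix $(k,k')$ and a two-dimensional plane parallel to $\mathbf u$ and $\mathbf u'$. Let $y,y'$ be points of $B(a,\rho)\cap Z_k(p)\cap Z_{k'}(p')$ in this plane, at distance $s$. By (4),
$$\delta s\le C\big(|(y'-y)\cdot\mathbf u|+|(y'-y)\cdot\mathbf u'|\big)\le C\big(\sigma+(\sigma s)^{2/3}+c_1\delta s\big).$$
For small $c_1$ this gives $s\le C(\sigma/\delta+\sigma^2/\delta^3)\le C\sigma^2/\delta^3$. If $y'-y$ is parallel to $\mathbf u$, then (4) gives $s\le C\sigma$. The planar section therefore has area at most $C\sigma^3/\delta^3$. Integrating over the planes and summing over $(k,k')$ proves (10).

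Dividing (10) by the volume of the ball, we find that this value of $\delta$ contributes at most
$$C\Lambda^2(\theta\delta)^{d-1}\frac{\sigma^3}{\delta^3\rho}\le C\Lambda\,\frac\sigma\eta\,\sigma^2\Big(\delta^{d-3}+\frac{\delta^{d-5}}R\Big)\,\mathbb EX.$$

*Summation.* We have shown that $\mathbb EX^2\le C\Lambda(\sigma/\eta)\Gamma\,\mathbb EX$, where
$$\Gamma=\beta\delta_0^{d-1}+\sum_{\delta=2^i\delta_0\le2\theta}\sigma^2\Big(\delta^{d-3}+\frac{\delta^{d-5}}R\Big).$$
Since $\sigma/\eta=\log^{d+4}n$, it remains to check that $\Gamma\le C\sigma\log^{-2d-10}n$.

- If $d\ge4$, or $d=3$ and $R\le1/\sigma$, the sum is empty and $\Gamma\le C\sigma^{3/2}$.
- If $d=3$ and $R>1/\sigma$, then $\Gamma\le C(\sigma^{3/2}+\sigma^2\log(1/\sigma)+\sigma^{1/2}/R)\le C\sigma^{3/2}$.
- If $d=2$, then $R=\beta^2/\sigma^2$ and $\Gamma\le C\sigma(\beta^{1/4}+\beta^{3/4})$.

Assumption 1 settles the first two cases. In the third, admissibility gives $\beta\le\log^{-56}n$. ∎

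### F. Proposition 2

For $Q\subseteq B(0,R)$ the assertion depends only on the configuration in $B(0,4R)$, which embeds isometrically in the torus. Polynomially many translates cover all sets $Q$, so we may work in $\mathbb R^d$. By the Mecke formula we may fix $Q,a,e$ and add $Q$ to the process. It suffices to show that the probability of a regular configuration in which the assertion fails is negligible.

*Many useful nodes.* Choose $M\asymp\theta^{1-d}$ unit vectors $e_i$ within $\gamma/2$ of $e$ whose cones $\mathcal K(a,e_i)$ are disjoint. By transversality, these cones miss $Q$.

To the configuration in the $i$-th cone, assign the list of triples $(p,k,x)$ such that $p\in\mathcal S(a,e_i)$ grazes $a$ at level $k$ through $x$ in some regular extension. By Lemma 4 all regular extensions give the same list; if there is none, the list is empty. The list is measurable for the completed law, being defined by projections of Borel sets.

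Call a triple *useful* if each link between $x$ and a node $b\in Q$ is directed $b\to x$ when $(b-a)\cdot e\ge0$, and $x\to b$ otherwise. This prescribes at most four coins, none of which belongs to the configuration in the cone. The numbers $Y_i$ of useful triples are therefore independent, with
$$\mathbb EY_i\ge\mathbb EX/17,\qquad \mathbb EY_i^2\le2\,\mathbb EX^2.$$
For independent nonnegative variables, Maurer's inequality [20] gives
$$\mathbb P\Big(\sum Y_i\le\tfrac12\sum\mathbb EY_i\Big)\le\exp\Big(-\frac{(\sum\mathbb EY_i)^2}{8\sum\mathbb EY_i^2}\Big).$$
By Lemma 5 the right side is at most $\exp(-c\log^2n)$, and $\sum\mathbb EY_i\ge c\eta\Lambda$. Distinct triples have distinct nodes $p$. It remains to verify (5) for a useful triple in a regular configuration. Put $\mathbf u=\mathbf u(a,p)$. The link $a\to x$ gives $\operatorname{dist}(a,p)\le k$.

*Nodes ahead of $a$.* Let $v=b-a$ satisfy $v\cdot e>0$, so that $v\cdot\mathbf u\ge\gamma|v|$. Take the path $x=x_1,\dots,x_k$ of Lemma 3(a), and put $m=\lceil4|v|/\gamma\rceil\le R\le k$. Then
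$$|b-x_m|\le m-\frac{\gamma|v|}2+\frac{|v|^2}m\le m-\frac{\gamma|v|}4.$$
If $m=1$, then $b$ and $x$ are linked, and the link is $b\to x$. If $m\ge2$, then $|v|\ge\gamma m/8$, so (2) gives $\operatorname{dist}(b,x_m)\le m$. In both cases $\operatorname{dist}(b,p)\le k$.

*Nodes behind $a$.* Let $v=a-b$ satisfy $v\cdot e>0$, so that again $v\cdot\mathbf u\ge\gamma|v|$. Suppose that $\operatorname{dist}(b,p)\le k$. Then $b\to x'$ for some $x'\in F_{k-1}(p)$, and $b\in U_k(p)$.

Along the segment from $b$ to $a-\eta\mathbf u$, the direction of $p$ stays within $3\gamma^2$ of $\mathbf u$. If $|v|\ge10\eta/\gamma$, Lemma 3(b) applies to this segment and gives $a-\eta\mathbf u\in U_k(p)$. This contradicts $a\in Z_k(p)$.

So $|v|<10\eta/\gamma$, and $b$ is within $\sigma$ of the complement of $U_k(p)$. Lemma 3(a) at $b$ gives $v\cdot(x'-b)\ge\gamma|v|/2$, and hence
$$|x'-a|^2\le|x'-b|^2-\gamma|v|+|v|^2\le1.$$
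Thus $x'=x$, contrary to the prescribed direction $x\to b$. ∎

### G. Theorem 1: Upper Bounds

Routine 1 selects w.o.p. at most $2qn=2L^d\log^2n/\max\{1,\eta R^d\}$ nodes, which is within the bounds of parts 2 and 3. We show that the selected set isolates and resolves. Given the network, it meets w.o.p. every member of any polynomially large family of node sets that each have size at least $c\lambda\max\{1,\eta R^d\}$.

*Case $\eta R^d<1$.* Let $\tau\to\nu$ and $\tau'\to\nu'$ be distinct links. Consider nodes $p\notin\{\tau,\nu,\tau',\nu'\}$ with $\nu\to p$ and $\tau\not\to p$. If $\nu'\ne\nu$, require also $\nu'\not\to p$; if $\nu'=\nu$, require $\tau'\to p$. The number of such nodes is Poisson with mean at least $c\lambda$, so w.o.p. one is selected for every pair of links. At that node the first link has signature $2$ and the second does not. Likewise, two nodes $x,x'$ are resolved by a third node $p$ with $x\to p$ and $x'\not\to p$.

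*Case $\eta R^d\ge1$.* Now $R$ is admissible and $3R+1\le z$. W.o.p. a node as in Proposition 2 is selected for every choice of $Q,a,e$.

For a link $\tau\to\nu$, take $Q=\{\tau,\nu\}$, $a=\nu$, and a transversal $e$ whose sign makes $(\nu-\tau)\cdot e>0$. By (5) the link has signature $k+1$ at the selected node. Thus the set detects.

Next let $\tau\to\nu$ and $\tau'\to\nu'$ have equal signature vectors, and put $Q=\{\tau,\nu,\tau',\nu'\}$. Suppose first that $Q$ has diameter at most $\gamma^2R$. Order $Q$ by projection onto a transversal $e$, with the sign chosen so that $\tau<\nu$. At the sensor selected for $a\in Q$, the first link has signature $k+1$ exactly when $\tau<a\le\nu$. The second has it exactly when $\tau'<a\le\nu'$. These two intervals of $Q$ must coincide, and the first is nonempty. Hence $\tau=\tau'$ and $\nu=\nu'$.

If $Q$ has larger diameter, then $s=|\nu-\nu'|\ge\gamma^2R/2$. Choose a sensor $p$ that detects $\tau\to\nu$ as above. If $s\le R/2$, take $e$ within $1/100$ of $\pm\mathbf u(\nu,\nu')$. If $R/2<s\le10R$, take $e$ within $1/100$ of a perpendicular direction. In both cases,
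$$\big||p-\nu'|^2-|p-\nu|^2\big|=s\,\big|s-2(p-\nu)\cdot\mathbf u(\nu,\nu')\big|\ge0.4\,sR.$$
So $|p-\nu|$ and $|p-\nu'|$ differ by at least $\gamma^2R/70$. For $s>10R$ this holds with any transversal $e$ of the right sign.

By (2), $|x-p|\le\operatorname{dist}(x,p)\le(1+5w)|x-p|+2$ for every node $x$. The smaller of the two geometric distances is at most $2R$, and $10wR+2=o(R)$. Therefore $\operatorname{dist}(\nu,p)\ne\operatorname{dist}(\nu',p)$, and the signatures at $p$ differ. This contradiction shows that the set isolates.

Finally, two nodes $\nu,\nu'$ within distance $\gamma^2R$ are resolved by (5) with $Q=\{\nu,\nu'\}$. More distant nodes are resolved by the preceding argument with $Q=\{\nu\}$. ∎

### H. Theorem 1: Lower Bound

Partition the torus into congruent cubes of diameter between $\varepsilon/2$ and $\varepsilon$, where $\varepsilon=w$. Call a cube *crowded* if it contains at least two nodes. The expected number of crowded cubes per unit volume is $\kappa\asymp\lambda^2\varepsilon^d=w^{-1}\log^4n$. W.o.p. there are at least $\kappa L^d/2$ of them.

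Say that $p$ *splits* a cube if two nodes in it have different distances to $p$, the smaller being less than $z$. Two nodes in one cube are linked. Hence every detecting or resolving set splits every crowded cube. We bound the number of cubes split by an added node $p$, writing $F_j=F_j(p)$.

Cubes containing a node of $F_1$ lie in $B(p,2)$, and w.o.p. at most $C\kappa$ of them are crowded. In any other split cube, the least distance to $p$ is $j+1$ for some $j$ with $1\le j<z$. Also $j\le CL$ by (2). The cube contains a node within distance $1$ of $F_j$, and a node $x\notin F_{j+1}$. We have $|x-F_j|>1-8w$, since otherwise $|x-F_{j-1}|\le2-8w$, and (2) would put $x$ in $F_{j+1}$. So the cube lies in
$$W_j=\{y:1-9w\le|y-F_j|\le1+w\}$$
and contains two nodes outside $F_j$.

The set $W_j$ is determined by $F_j$. By the exploration property and Chernoff's bound, w.o.p. there are at most $2\kappa\operatorname{vol}W_j+\log^2n$ such cubes.

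Put $V_j=\{y:1/4\le|y-F_j|\le1/2\}\subseteq B(p,z)$. The Voronoi cells of $F_j$ are star-shaped about their centers, so polar coordinates give $\operatorname{vol}W_j\le Cw\operatorname{vol}V_j$. If $y\in V_j$, then a node within $1/5$ of $y$ belongs to $F_{j+2}$, by (2). Each point therefore lies in at most two of the sets $V_j$, and $\sum_j\operatorname{vol}W_j\le Cw\zeta^d$.

It follows that w.o.p. every node splits at most
$$C\kappa(1+w\zeta^d)+C\zeta\log^2n\le C'\kappa(1+w\zeta^d)$$
cubes. At least $cL^d/(1+w\zeta^d)\ge cN^\star/\log^2n$ sensors are thus needed. ∎

### I. Proposition 1

Lemma 1 remains true in the undirected network. Repeat Appendix H there, with unrestricted $z$ and
$$\varepsilon=\Big(\frac{\log^2n}{\lambda^2L^{d-1}}\Big)^{1/(d+1)},\qquad\text{so that}\qquad \kappa\varepsilon L^d\asymp L\log^2n.$$
A split cube that does not contain $p$ now has nodes $x,x'$ with $|x-F_j|\le1<|x'-F_j|$, where $j+1\ge1$ is its least distance to $p$. We may therefore take $W_j=\{y:1-\varepsilon\le|y-F_j|\le1+\varepsilon\}$ for all $j\ge0$. W.o.p. each node splits at most $CL\log^2n$ cubes, while at least $c\varepsilon^{-1}L\log^2n$ cubes are crowded. Hence $N_B\ge c/\varepsilon$.

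For the second term, take $cL^d$ disjoint boxes of side $3$. In the central ball of radius $1/4$ of a box, place $c\lambda^d$ disjoint cubes of diameter $1/\lambda$. With probability at least $c\lambda^{2-d}$, one of them contains two nodes $x,x'$. The symmetric difference of $B(x)$ and $B(x')$ lies in the box, misses the central ball, and has volume $O(1/\lambda)$. It is therefore empty with conditional probability at least $c$. In that case $x$ and $x'$ have equal distances to every other node, so one of them must be a sensor.

These events are independent across the boxes, and the expected number that occur is at least $cn/\lambda^{d-1}$. If $n/\lambda^{d-1}\ge\log^2n$, Chernoff's bound completes the proof. Otherwise the first term is already the larger one. ∎
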